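\documentclass[graybox]{svmult}
\usepackage{amsmath,amssymb,amsfonts,cite,times}
\newtheorem{assumption}{Assumption}
\newcommand{\Rp}{\mathbb{R}^p_+}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ld}{L_{\mathrm d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title*{Tight complexity certificates for inexact Lagrangian methods in
general convex programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight complexity certificates for inexact Lagrangian methods}
\institute{}
\maketitle

\abstract{We determine, up to logarithmic factors, how many inexact Lagrangian
minimizations a deterministic dual method needs for a strongly convex program
whose convex constraints have a Jacobian bounded in Frobenius norm. Accuracy
$\epsilon$ is required for the absolute objective error and for the Euclidean
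norm of the constraint violation. For this class, Necoara, Patrascu and Nedi\'c
certified $\Ord(\epsilon^{-1})$ minimizations in the primal last iterate, and
later accelerated methods reach the order $\epsilon^{-1/2}$. We construct a
method whose primal last iterate is $\epsilon$-optimal after
$\Ord(\epsilon^{-4/9}\log^6\frac1\epsilon)$ minimizations. The estimate is
independent of the numbers of variables and constraints, and it requires neither
a compact primal set nor a Lipschitz Jacobian. We also prove that the exponent
$4/9$ is optimal.}

\section{Introduction}

\noindent Predictive control, network utility maximization and optimal power
flow all lead to convex programs with a simple set and many further constraints.
A dual method attaches multipliers to these constraints and repeatedly minimizes
the Lagrangian over the simple set. Each such \emph{inner solve} is an
optimization problem of its own and is carried out only approximately. A
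complexity certificate bounds the number of inner solves, and through it the
number of projections and gradient evaluations, needed for a given primal
accuracy.

Necoara, Patrascu and Nedi\'c \cite{NPN} gave such certificates for a
$\sigma_f$-strongly convex objective and convex constraints with
$\norm{\nabla g}_F\le c_g$. Let $\Ld=c_g^2/\sigma_f$, and let $R_d$ be the least
norm of an optimal multiplier. Their main result \cite[Theorem 2]{NPN} states
that, on a compact primal set, the last iterate of the inexact dual fast
gradient method is $\epsilon$-optimal after a number of inner solves of order
$\Ld R_d^2/\epsilon$. For an average of the iterates they obtain the order
$(\Ld R_d^2/\epsilon)^{1/2}$. Faster primal rates for dual proximal gradient
schemes are given in \cite{KF}. For affine constraints, the order
$\epsilon^{-1/2}\log\frac1\epsilon$ is attained in the last iterate by dual
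regularization \cite{NP} and by parameter-free augmented Lagrangian methods
\cite{SGW}. For constraints with Lipschitz gradients, the sliding method of
\cite{ZL} uses only $\Ord(\log\frac1\epsilon)$ gradient and Jacobian
evaluations, but still $\Ord(\epsilon^{-1/2})$ projections. Cutting plane
methods do better when the constraints are few \cite{Xu}.

To our knowledge, no dimension-free exponent below $1/2$ has been established
for the class and the accuracy criterion of \cite{NPN}. The exponent $1/2$
matches the first order lower bound of \cite{OX}, but that bound concerns the
spectral norm of the constraint matrix. Frobenius and trace bounds are known to
help when a single matrix describes the problem, as in bilinear games \cite{KOS}
and least squares \cite{Liu}. In our setting there is no such matrix, since the
Jacobian may change arbitrarily fast.

\vspace{2pt}
\noindent\textit{Contribution}. Let $R\ge\max\{1,R_d\}$ be known and let
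$\chi\asymp1+\Ld R^2/\epsilon$.

\noindent $(i)$ We give an inexact dual method whose primal last iterate is
$\epsilon$-optimal after $\Ord(\chi^{4/9}\log^6\chi)$ inner solves
(Theorem~\ref{th:last}). The total number of projections and gradient
evaluations is of order $\epsilon^{-4/9}\log^7\frac1\epsilon$. The assumptions
are those of \cite{NPN}, without compactness.

\noindent $(ii)$ We show that every deterministic method based on inner solves
needs $\Omega(\chi^{4/9}/\log^{4/3}\chi)$ of them, for any polynomially small
inner accuracy and any rule for forming the output (Theorem~\ref{th:lower}).

\noindent These are asymptotic results. The constants are large, the multiplier
updates are much more expensive than a gradient step, and we make no claim about
practical speed.

The method rests on two facts. First, while each multiplier varies by at most a
factor two, the linearization error of a convex constraint is offset by the
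curvature that the same constraint adds to the Lagrangian. Second, about
$\chi^{1/3}$ proximal steps restricted in this way suffice, and each costs about
$\chi^{1/9}$ inner solves. For the restricted steps we adapt a known idea: an
accelerated level method \cite{Lan} is driven by a stable selection from nested
convex sets \cite{BKLLS}. This combination is due to \cite{MG,MBGM,Log}. In
particular, Gaussian averages of regularized minimizers appear in \cite{MG}, and
our acceptance test is modeled on \cite{Log}. Our selector differs in that it
adapts to an unknown Jacobian. The variable weight in the outer scheme is in the
spirit of \cite{MS}, the recovery of the last iterate by regularization follows
\cite{NP}, and the lower bound uses a resisting oracle as in \cite{NY}.

\vspace{2pt}
\noindent\textit{Content}. Section 2 states the problem and the basic
inequalities. Section 3 develops the method and its certificate. Section 4
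proves the lower bound.

\vspace{2pt}
\noindent\textit{Notation}. The Euclidean and Frobenius norms are $\norm\cdot$
and $\norm\cdot_F$. Inequalities, minima, $|\cdot|$ and the positive part
$[\cdot]_+$ act on vectors coordinatewise. The projection on a set $C$ is
$\Pi_C$. In Sections 2--4 the constants in $\Ord(\cdot)$ are absolute.

\section{Problem formulation}

\noindent We study the program
\begin{equation}\label{eq:P}
f^*=\min_{u\in U}\ f(u)\qquad\text{s.t.:}\quad g(u)\le0,
\end{equation}
where $U\subseteq\mathbb{R}^n$ is closed and convex, and $f$ and the components
$g_1,\dots,g_p$ of $g$ are convex and differentiable.

\begin{assumption}\label{as}
(a) Some point of $\mathrm{relint}(U)$ satisfies $g<0$.

\noindent (b) On $U$, the function $f$ is $\sigma_f$-strongly convex and
$\nabla f$ is $L_f$-Lipschitz.

\noindent (c) $\norm{\nabla g(u)}_F\le c_g$ for all $u\in U$.
\end{assumption}

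\begin{definition}[\cite{NPN}]\label{def}
A point $v\in U$ is $\epsilon$-optimal if $|f(v)-f^*|\le\epsilon$ and
$\norm{[g(v)]_+}\le\epsilon$.
\end{definition}

\noindent For $x\in\Rp$ put $\Lag(u,x)=f(u)+\ip{x}{g(u)}$. Let $d(x)$ and $u(x)$
be the minimum and the minimizer of $\Lag(\cdot,x)$ on $U$. By
\cite[Lemma 1]{NPN} and its proof, the map $u(\cdot)$ is
$(c_g/\sigma_f)$-Lipschitz and $\nabla d(x)=g(u(x))$ is $\Ld$-Lipschitz on
$\Rp$. Strong duality holds, and $x^*$ denotes a maximizer of $d$ of norm
$R_d\le R$. An \emph{inner solve} at $x\in\Rp$ with accuracy $\delta>0$ returns
any point
\[
\tilde u(x)\in U\quad\text{with}\quad\Lag(\tilde u(x),x)\le d(x)+\delta,
\]
together with the values of $f$ and $g$ at that point.

For $\mu>0$ we use the regularized dual function
$\psi(x)=d(x)-\frac\mu2\norm x^2$, with maximum $\psi^*$ and maximizer $x^\mu$
on $\Rp$. The inequality $\psi(x^\mu)\ge\psi(x^*)$ gives $\norm{x^\mu}\le R$.
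An inner solve provides the value
$\tilde\psi(x)=\Lag(\tilde u(x),x)-\frac\mu2\norm x^2\in[\psi(x),\psi(x)+\delta]$.
Since each $g_i$ is convex, the linearization error
\[
e_x(v)=g(v)-g(u(x))-\nabla g(u(x))(v-u(x))
\]
is a nonnegative vector.

\begin{lemma}
Under Assumption~\ref{as}, for all $x,y\in\Rp$ and $v\in U$:
\begin{align}
&\Lag(v,x)-d(x)\ge\tfrac{\sigma_f}2\norm{v-u(x)}^2+\ip{x}{e_x(v)},
\label{eq:basic}\\
&\Lag(v,x)\ge\Lag(\tilde u(x),x)+\tfrac{\sigma_f}4\norm{v-\tilde u(x)}^2-2\delta,
\label{eq:inex}\\
&\norm{g(\tilde u(x))-\nabla d(x)}\le\sqrt{2\Ld\delta},\label{eq:grad}\\
&\psi(x)-\psi(y)\ge\ip{\nabla\psi(x)}{x-y}+\tfrac{\sigma_f}2\norm{u(x)-u(y)}^2
\nonumber\\
&\hspace{3.2cm}+\tfrac\mu2\norm{x-y}^2+\ip{y}{e_y(u(x))}.\label{eq:breg}
\end{align}
\end{lemma}

\begin{proof}
Expand $f$ around $u(x)$ by strong convexity and $g$ by the definition of $e_x$.
The resulting linear term $\ip{\nabla_u\Lag(u(x),x)}{v-u(x)}$ is nonnegative,
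which gives \eqref{eq:basic}. In particular
$\frac{\sigma_f}2\norm{\tilde u(x)-u(x)}^2\le\delta$. This yields
\eqref{eq:grad}, as $g$ is $c_g$-Lipschitz. It also yields \eqref{eq:inex}, as
$\norm{v-\tilde u(x)}^2\le2\norm{v-u(x)}^2+2\norm{\tilde u(x)-u(x)}^2$. For
\eqref{eq:breg}, apply \eqref{eq:basic} at the multiplier $y$ with $v=u(x)$, use
$\Lag(u(x),y)=d(x)+\ip{\nabla d(x)}{y-x}$, and add the quadratic terms. \qed
\end{proof}

\section{An inexact dual box method}

\noindent We call a box $\{x:\ b\le x\le b'\}$ \emph{narrow} if
$0\le b\le b'\le2b$. We first show how to maximize over a narrow box. We then
reduce the dual problem to a sequence of such maximizations, and finally pass to
the primal last iterate.

\subsection{Computational complexity on a narrow box}

\noindent Consider $T=2^\ell\ge2$ rounds of the following game on nonempty
compact convex sets. The set $C_0$ lies in a given ball of radius $\rho$ in
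$\mathbb{R}^p$. In round $t$ we choose $z_t\in C_{t-1}$, receive
$C_t\subseteq C_{t-1}$, choose $z_t'\in C_t$, and then receive
$w_t\in\mathbb{R}^n$ with $\norm{w_t}\le1$.

\begin{lemma}\label{lem:sel}
There is a deterministic rule for choosing $z_t$ and $z_t'$ which guarantees
\[
\Big\lVert\sum_{t=1}^T(z_t'-z_t)w_t^T\Big\rVert_F\le19\rho\,\ell^2 .
\]
\end{lemma}

\begin{proof}
Translate and scale so that the ball is the unit ball. Put $s_t=z_t'-z_t$ and
$\beta=1/(26\ell^{5/2})$. As in the Rademacher--Menshov inequality, we work with
the dyadic intervals $I\subseteq\{1,\dots,T\}$. Let
$W_I=\sum_{t\in I}s_tw_t^T$, and let $\gamma_I$ be independent standard Gaussian
vectors in $\mathbb{R}^n$. Define
\[
\xi_t=\beta\sum_{I\subseteq[1,t-1]}W_I\gamma_I,\qquad
V_t=\Ex\norm{\xi_t}^2=\beta^2\sum_{I\subseteq[1,t-1]}\norm{W_I}_F^2 .
\]
We choose $z_t=\Ex\,\Pi_{C_{t-1}}(\xi_t)$ and $z_t'=\Ex\,\Pi_{C_t}(\xi_t)$, or any
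points of the respective sets within distance $1/T$ of these. The matrices $W_I$
do not depend on the values of the Gaussian vectors.

The function $\Phi_t(\xi)=\max_{z\in C_t}\{\ip\xi z-\frac12\norm z^2\}$ is convex
and has the $1$-Lipschitz gradient $\Pi_{C_t}$. The difference
$D_t=\Phi_{t-1}-\Phi_t$ satisfies $0\le D_t(\xi)\le2\norm\xi+\frac12$. Strong
concavity in $z$ gives
$D_t(\xi)\ge\frac12\norm{\Pi_{C_t}(\xi)-\Pi_{C_{t-1}}(\xi)}^2$. With
$\phi_t=\Ex D_t(\xi_t)$ we have
\begin{equation}\label{eq:sel1}
\norm{s_t}^2\le4\phi_t+8/T^2,\qquad\sum_{r\le t}\phi_r\le\tfrac12+\tfrac12V_t .
\end{equation}
The first bound follows from Jensen's inequality. The second follows by
telescoping, since $\Phi_0(0)\le0$, $\Ex\Phi_t(\xi_t)\ge\Phi_t(0)\ge-\frac12$,
and $\Ex\Phi_r(\xi_{r+1})-\Ex\Phi_r(\xi_r)\le\frac12(V_{r+1}-V_r)$ by smoothness.

Suppose $V_t\le1$ and let $I\subseteq[1,t-1]$. Gaussian integration by parts
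gives
\[
\beta\ip{\Ex\Pi_{C_t}(\xi_t)-\Ex\Pi_{C_{t-1}}(\xi_t)}{W_Iw_t}=\Ex[D_t(\xi_t)Z],
\qquad Z=-\ip{\gamma_I}{w_t}.
\]
We have $Z\le2\sqrt\ell+[Z-2\sqrt\ell]_+$,
$\Ex[Z-2\sqrt\ell]_+^2\le\frac12e^{-2\ell}$ and $\Ex D_t(\xi_t)^2\le25/4$. By the
Cauchy--Schwarz inequality the right side is at most $2\sqrt\ell\,\phi_t+2/T$.
Since $\beta\norm{W_I}_F\le1$, the errors allowed in $z_t,z_t'$ add at most
$2/T$. Hence
\begin{equation}\label{eq:sel2}
\beta\ip{s_t}{W_Iw_t}\le2\sqrt\ell\,\phi_t+4/T .
\end{equation}

We now prove $V_t\le1$ by induction, starting from $V_1=0$. Assume it up to
index $t$, so that $\sum_{r\le t}\phi_r\le1$. Let $S_j$ be the sum of
$\norm{W_I}_F^2$ over the dyadic $I\subseteq[1,t]$ of length $2^j$. By
\eqref{eq:sel1}, $S_0\le8$. If $I$ has left half $I'$ and right half $I''$, then
\[
\norm{W_I}_F^2=\norm{W_{I'}}_F^2+\norm{W_{I''}}_F^2
+2\sum_{r\in I''}\ip{s_r}{W_{I'}w_r}.
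\]
So \eqref{eq:sel2} gives $S_j\le S_{j-1}+12\sqrt\ell/\beta$, and
$S_j\le13\ell^{3/2}/\beta$ for all $j\le\ell$. Therefore
$V_{t+1}=\beta^2\sum_jS_j\le26\beta\ell^{5/2}=1$. For $t=T$ we obtain
$S_\ell\le338\ell^4$, which proves the lemma. \qed
\end{proof}

\begin{lemma}\label{lem:box}
Let $B$ be a narrow box, $r$ a known $\lambda$-strongly convex quadratic
function, $F=d-r$ and $F^*=\max_BF$. Let $N$ be the least power of two with
\[
N^3\ge6000\,(\Ld/\lambda)\log_2^4(2N).
\]
Suppose we are given $x^0\in B$, $\Gamma\ge F^*-F(x^0)$ and $0<\tau\le\Gamma/2$,
and that $\delta\le\tau/(96N)$. Then $\Ord(N\log(\Gamma/\tau))$ inner solves, all
in $B$, produce $x\in B$ with $F^*-F(x)\le\tau$.
\end{lemma}

\begin{proof}
It suffices to reduce any valid bound $\Gamma\ge\tau$ to $\frac{31}{32}\Gamma$
with $4N+1$ inner solves. Let $\tilde F(x)=\Lag(\tilde u(x),x)-r(x)$; these
values are stored once computed. Let $C_0$ be the part of $B$ within distance
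$\rho=\sqrt{2\Gamma/\lambda}$ of $x^0$. It contains the maximizer of $F$.
Starting from $(A,x)=(N,x^0)$, play at most $2N$ rounds of the game with the rule
of Lemma~\ref{lem:sel}. In round $t$ compute
\begin{align*}
&y=\frac{Ax+z_t+x^0}{A+2},\qquad u=\tilde u(y),\\
&C_t=\{z\in C_{t-1}:\ \Lag(u,z)-r(z)\ge\tilde F(x^0)+\Gamma/2\},\\
&x^+=\frac{Ax+z_t'+2x^0}{A+3},\qquad v=\tilde u(x^+).
\end{align*}
If $C_t$ is empty, return $x^0$. In that case some cut has removed the
maximizer, so $F^*-F(x^0)\le\Gamma/2+\delta$. Otherwise \emph{accept} the round
if
\[
(A+3)[\tilde F(x^+)-\tilde F(x^0)]\ge A[\tilde F(x)-\tilde F(x^0)]+\Gamma/4,
\]
and then set $(A,x)\leftarrow(A+3,x^+)$ and $w_t=0$. In a rejected round keep
$(A,x)$ and set $w_t=(u-v)/\norm{u-v}$; we will see that $u\ne v$. Return $x$
after $N$ acceptances. At that time $A=4N$, so
$F(x)-F(x^0)\ge\Gamma/16-\delta\ge\Gamma/32$.

It remains to bound the number of rejections. Put $s=z_t'-z_t$. As $\Lag$ is
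affine in the multiplier, \eqref{eq:inex} gives
\begin{align*}
(A+3)\Lag(v,x^+)&=(A+2)\Lag(v,y)+\ip s{g(v)}+\Lag(v,x^0)\\
&\ge A\Lag(u,x)+\Lag(u,z_t')+\Lag(u,x^0)+\Lag(v,x^0)\\
&\qquad-\ip s{g(u)-g(v)}+(A+2)\big(\tfrac{\sigma_f}4\norm{u-v}^2-2\delta\big).
\end{align*}
Let $J=\nabla g(u(x^0))$ and $e=e_{x^0}$, so that $g(u)-g(v)=J(u-v)+e(u)-e(v)$.
Because $B$ is narrow, $|s|\le x^0$. Together with $e\ge0$ and \eqref{eq:basic}
this gives the key estimate
\[
\ip s{e(u)-e(v)}\le\ip{x^0}{e(u)+e(v)}\le\Lag(u,x^0)+\Lag(v,x^0)-2d(x^0).
\]
Insert it above and subtract $(A+3)r(x^+)\le Ar(x)+r(z_t')+2r(x^0)$. Using
$z_t'\in C_t$, $\Lag(u,x)\ge d(x)$, $F\ge\tilde F-\delta$ and
$3(A+2)\delta\le12N\delta\le\Gamma/8$, we find
\begin{align*}
(A+3)[\tilde F(x^+)-\tilde F(x^0)]&\ge A[\tilde F(x)-\tilde F(x^0)]+\tfrac38\Gamma\\
&\qquad-\ip s{J(u-v)}+\tfrac{N\sigma_f}4\norm{u-v}^2 .
\end{align*}
In a rejected round, therefore,
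$\ip s{J(u-v)}>\Gamma/8+\frac{N\sigma_f}4\norm{u-v}^2$. Thus $u\ne v$ and
$\ip s{Jw_t}\ge\sqrt{N\sigma_f\Gamma/8}$. If $2N$ rounds ended without a return,
more than $N$ would be rejected, and Lemma~\ref{lem:sel} would give
\[
N\sqrt{N\sigma_f\Gamma/8}\le\sum_t\ip{z_t'-z_t}{Jw_t}
\le19\,c_g\rho\log_2^2(2N).
\]
This means $N^3\le5776(\Ld/\lambda)\log_2^4(2N)$, contrary to the choice of $N$.
\qed
\end{proof}

\subsection{The outer scheme and its dual convergence rate}

\noindent A \emph{phase} receives $\mu,\Delta>0$ and a point $\bar x\in\Rp$ with
$\psi^*-\psi(\bar x)\le\Delta$. Fix $\chi$ such that $L:=\chi\mu\ge\Ld+\mu$; then
$\nabla\psi$ is $L$-Lipschitz. The parameters are
\begin{gather*}
\alpha=\chi^{-1/3},\quad\lambda=\mu/\alpha^2,\quad\eta=\alpha/\mu,\quad
\rho=\sqrt{2\Delta/\mu},\quad\omega=\sqrt{\mu\Delta/\chi},\\
m=\lceil\log_2(1/\alpha)\rceil,\quad n_c=2+\log_{3/2}(128\chi),\quad
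M=\lceil500\,n_c\sqrt{m+2}/\alpha\rceil .
\end{gather*}
We assume $\delta\le\Delta\chi^{-5/2}$ and $\chi\ge\chi_0$, where $\chi_0$ is a
sufficiently large absolute constant. In particular,
\begin{equation}\label{eq:large}
\begin{gathered}
M(m+2)\le\chi/2,\qquad\alpha\le e^{-6}/2,\qquad2\rho(m+2)\omega\le\Delta/32,\\
\delta+(m+2)\Delta/(2\chi)\le\alpha\Delta/200 .
\end{gathered}
\end{equation}
Let $h$ be a closed convex function with domain in $\Rp$. We say that $(q,G)$ is
a \emph{solution pair} for $h$ if $G\in\partial h(q)$ and
$\norm{G-\nabla\psi(q)}\le\omega$. For $y,z\in\Rp$ define
\[
h_{y,z}(q)=\min\Big\{\frac{a\Delta}4+\frac{\norm{s-az}^2}{2\eta a}:\
q=(1-a)y+s,\ 0\le a\le\alpha,\ 0\le s\le\frac y2\Big\}.
\]
At $a=0$ the cost is $0$ for $s=0$ and $+\infty$ otherwise. The cost is closed
and jointly convex in $(a,s)$, and $(a,s)$ ranges over a compact set, so
$h_{y,z}$ is closed and convex.

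\vspace{5pt}
\noindent\textbf{Algorithm PHASE}$(\bar x,\Delta,\mu)$

\noindent\begin{tabular}{p{0.97\textwidth}}\hline
\vspace{1pt}
Set $x=z=\bar x$ and $G=g(\tilde u(\bar x))-\mu\bar x$. Repeat $M$ times, then
return $x$:\\
1. Set $y^0=x+[G]_+/L$.\\
2. For $j=1,\dots,m$, find a solution pair $(y^j,G^j)$ for
$\frac\lambda2\norm{\cdot-y^{j-1}}^2$ restricted to $[y^{j-1},2y^{j-1}]$.
Set $y=y^m$.\\
3. Find a solution pair $(x^+,G^+)$ for $h_{y,z}$. Let $a$ attain the minimum in
$h_{y,z}(x^+)$, and set $\zeta=\min\{[z+\eta G^+]_+,\ y/(2a)\}$.\\
4. If $\tilde\psi(x^+)-\tilde\psi(x)\le\alpha\Delta/40$ (a \emph{null}
iteration), replace $z$ by the projection of $(z+\zeta)/2$ on the ball with
center $\bar x$ and radius $\rho$.\\
5. Set $(x,G)\leftarrow(x^+,G^+)$.\\ \hline
\end{tabular}

\vspace{5pt}
\noindent In Step 3, $y_i/0$ means $+\infty$ if $y_i>0$ and $0$ if $y_i=0$.
Steps 1 and 2 raise the multipliers of violated constraints, which makes room
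for the accelerated Step 3. Note that $z$ remains nonnegative.

\begin{theorem}\label{th:phase}
Under Assumption~\ref{as} and the above conditions on $\bar x$, $\chi$ and
$\delta$:
\begin{enumerate}
\item[$(i)$] The output of \textbf{PHASE} satisfies
$\psi^*-\psi(x)\le\frac34\Delta$.
\item[$(ii)$] The phase can be executed with $\Ord(\chi^{4/9}\log^{29/6}\chi)$
inner solves, at multipliers of norm at most $2R+4\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ \emph{Optimality conditions.} Let $G^0=G$, $q^0=x$, and $q^j=y^j$ for
$j\ge1$. Then $\norm{G^j-\nabla\psi(q^j)}\le\omega$ for all $j$; in the first
iteration we use \eqref{eq:grad} for $j=0$. The subgradient inclusion in Step 2
reads $y^j=y^{j-1}+\min\{y^{j-1},[G^j]_+/\lambda\}$. For a given $i$, either the
second term attains this minimum for some $j$, or
$y_i=2^my_i^0\ge[G_i^0]_+/\lambda$. Hence
\begin{equation}\label{eq:warm}
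\min_{0\le j\le m}G_i^j\le\lambda y_i\qquad\text{for every }i.
\end{equation}

For Step 3 put
$Q(\zeta')=\ip{G^+}{\zeta'-y}-\frac\Delta4-\frac1{2\eta}\norm{\zeta'-z}^2$. The
vector $\zeta$ maximizes $Q$ on $[0,y/(2a)]$. Since
$G^+\in\partial h_{y,z}(x^+)$, the pair $(a,s)$ representing $x^+$ maximizes
$aQ(s/a)$ over all admissible pairs, the value at $(0,0)$ being zero. Thus
$s=a\zeta$, $aQ(\zeta)\ge0$, and
\begin{equation}\label{eq:kappa}
\kappa:=\ip{G^+}{x^+-y}\ge aQ(\zeta)+a\Delta/4\ge a\Delta/4 .
\end{equation}
Let $\nu=\nabla Q(\zeta)=G^+-(\zeta-z)/\eta$. If $\nu_i>0$ then $a\zeta_i=y_i/2$,
and if $\nu_i<0$ then $\zeta_i=0$. So
$a\ip\nu\zeta=\frac12\ip{[\nu]_+}y$. For $0<a<\alpha$, stationarity in $a$ at
fixed $s$ gives $Q(\zeta)=\ip\nu\zeta$. For $a=0$ we have $\ip\nu\zeta=0$, and
$Q(\zeta)\le0$ because $(a',a'\zeta)$ is admissible for small $a'>0$. Expanding
$Q(\zeta)\le\ip\nu\zeta$ and using \eqref{eq:kappa}, we obtain for $a<\alpha$:
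\begin{equation}\label{eq:kkt}
\frac{\norm\zeta^2-\norm z^2}{2\eta}\le\ip{G^+}y+\frac\Delta4,\qquad
\ip{[\nu]_+}y\le2\kappa .
\end{equation}

\emph{Near monotonicity.} An iteration consists of the $m+2$ moves
$x\to y^0\to\dots\to y^m\to x^+$. Each move $q\to q'$ satisfies
$\ip{\nabla\psi(q')}{q'-q}\ge-\omega\norm{q'-q}$, and for the last one $\kappa$
may be added on the right. For the first move this follows from
$\ip G{q'-q}=L\norm{q'-q}^2$ and the Lipschitz property. For the moves of Step 2
it follows from $\ip{G^j}{y^j-y^{j-1}}\ge0$. By \eqref{eq:breg}, a move lowers
$\psi$ by at most $\omega^2/(2\mu)=\Delta/(2\chi)$, and
\begin{equation}\label{eq:gain}
\psi(x^+)-\psi(x)\ge\kappa+\frac{\sigma_f}2\sum_{q\to q'}\norm{u(q')-u(q)}^2
-\frac{(m+2)\Delta}{2\chi}.
\end{equation}
By \eqref{eq:large} the error terms of the whole phase total at most $\Delta/4$.
Consequently all visited points have gap at most $\frac54\Delta$ and lie within
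$2\rho$ of $x^\mu$. A non-null iteration gains at least $\alpha\Delta/50$, so
there are at most $63/\alpha$ of them. By \eqref{eq:kappa} the weights $a$ sum to
at most $5$. Hence the product $P$ of the factors $1-a$ over the completed
iterations satisfies $e^{-6}\le P\le1$. Let $\Sigma$ be the sum of the vectors
$[G^+]_+$ over the completed iterations. Since $x^+\ge(1-a)y$ and
$\zeta\le z+\eta[G^+]_+$, induction gives, at Step 3 of every iteration,
\begin{equation}\label{eq:inv}
y/P\ge\bar x+\Sigma/L,\qquad z\le\bar x+\eta\Sigma,
\end{equation}
and $y/P$ is nondecreasing from one iteration to the next.

If some $x^+$ has gap at most $\Delta/2$, assertion $(i)$ follows. We assume the
contrary and show that there can only be fewer than $M$ iterations.

\emph{A null iteration.} By \eqref{eq:gain} and \eqref{eq:large} we have
$\kappa\le\alpha\Delta/32$, so $a<\alpha$. For the same reason, any two points
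$q,q'$ visited in the iteration satisfy
\[
\norm{u(q)-u(q')}\le D:=\sqrt{(m+2)\alpha\Delta/\sigma_f}.
\]
Let $J=\nabla g(u(x^\mu))$, with rows $J_i$, and let $e^+=e_{x^\mu}(u(x^+))$.
Apply \eqref{eq:breg} to the pair $(x^+,x^\mu)$. As $\kappa\ge0$ and
$2\rho\omega\le\Delta/16$,
\[
\ip{G^+}{x^\mu-y}\ge\ip{G^+}{x^\mu-x^+}\ge\tfrac7{16}\Delta+\ip{x^\mu}{e^+}.
\]
Let $z^+$ be the new value of $z$. The ball in Step 4 contains $x^\mu$. So the
parallelogram law, \eqref{eq:kkt} and $(\zeta-z)/\eta=G^+-\nu$ give
\begin{align*}
\frac{\norm{z^+-x^\mu}^2-\norm{z-x^\mu}^2}\eta
&\le\frac{\norm\zeta^2-\norm z^2}{2\eta}-\ip{G^+-\nu}{x^\mu}
-\frac{\norm{\zeta-z}^2}{4\eta}\\
&\le-\frac{3\Delta}{16}+\sum_i\theta_i,
\end{align*}
where $\theta_i=(\nu_i-e_i^+)x_i^\mu-(\zeta_i-z_i)^2/(4\eta)$. We split the
indices into three groups.

Those with $\alpha x_i^\mu\le y_i$ contribute at most
$\ip{[\nu]_+}y/\alpha\le\Delta/16$, by \eqref{eq:kkt}. Every other index has
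$\bar x_i\le e^6y_i<x_i^\mu/2$, and so belongs to the fixed set
$S=\{i:\bar x_i<x_i^\mu/2\}$. For this set
\[
\sum_{i\in S}(x_i^\mu)^2\le4\norm{x^\mu-\bar x}^2\le4\rho^2=8\Delta/\mu .
\]
Among these other indices, the ones with $\nu_i\le\mu x_i^\mu/128$ therefore
contribute at most $\Delta/16$. We call the rest \emph{critical}. They satisfy
$y_i<\alpha x_i^\mu$ and $\nu_i>\mu x_i^\mu/128$.

Let $i$ be critical. Maximizing over $z_i-\zeta_i$ gives
$\theta_i\le(G_i^+-e_i^+)x_i^\mu+(x_i^\mu)^2/\eta$. Since $\nu_i>0$, we have
$x_i^+=(\frac32-a)y_i\ge q_i^j$ for all $j$. The identity
\[
\nabla\psi(q)-e_{x^\mu}(u(q))=g(u(x^\mu))+J(u(q)-u(x^\mu))-\mu q
\]
and $e_{x^\mu}\ge0$ then imply
$\nabla_i\psi(x^+)-e_i^+\le\nabla_i\psi(q^j)+D\norm{J_i}$ for all $j$. With
\eqref{eq:warm} and $\lambda\alpha=1/\eta$ we get
\[
G_i^+-e_i^+\le x_i^\mu/\eta+D\norm{J_i}+E_i,
\]
where $E=|G^+-\nabla\psi(x^+)|+\sum_{j=0}^m|G^j-\nabla\psi(q^j)|$. By
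\eqref{eq:large}, $\sum_{i\in S}E_ix_i^\mu\le2\rho(m+2)\omega\le\Delta/32$.
Altogether,
\begin{equation}\label{eq:null}
\frac{\norm{z^+-x^\mu}^2-\norm{z-x^\mu}^2}\eta\le-\frac\Delta{32}
+\sum_{i\text{ critical}}\Big(\frac{2(x_i^\mu)^2}\eta+D\norm{J_i}x_i^\mu\Big).
\end{equation}

\emph{Each index is critical at most $n_c$ times.} When $i$ is critical,
\eqref{eq:inv} and $1/\eta\le L$ give
\[
\mu x_i^\mu/128<\nu_i\le G_i^++z_i/\eta\le L\bar x_i+\Sigma_i+[G_i^+]_+ .
\]
By \eqref{eq:inv} again, $y_i/P\ge x_i^\mu/(128\chi)$ in all later iterations.
Each iteration in which $i$ is critical multiplies $y_i/P$ by at least
$(\frac32-a)/(1-a)\ge\frac32$. On the other hand, criticality requires
$y_i/P<e^6\alpha x_i^\mu\le x_i^\mu$. The bound $n_c$ follows.

Now sum \eqref{eq:null} over the null iterations, whose number we denote by
$M_0$. Since $\sum_{i\in S}\norm{J_i}x_i^\mu\le2\rho c_g$,
\[
\frac{M_0\Delta}{32}\le\frac{\rho^2}\eta+n_c\Big(\frac{8\rho^2}\eta+2\rho c_gD\Big)
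\le\frac\Delta\alpha\Big(2+16n_c+2n_c\sqrt{2(m+2)}\Big).
\]
Here we used $\Ld/\mu\le\chi=\alpha^{-3}$. Thus $M_0+63/\alpha<M$, which is the
required contradiction.

\vspace{3pt}
\noindent $(ii)$ We show how to compute one solution pair, given the earlier
ones. By the near monotonicity above, the points already visited have gap at
most $\frac54\Delta$.

It is enough to find a point $\hat q$ that maximizes $\psi-h$ up to
$\tau=\Delta/(100\chi^2)$. Indeed, put $\hat G=g(\tilde u(\hat q))-\mu\hat q$.
Let $q$ maximize $\ip{\hat G}q-\frac L2\norm{q-\hat q}^2-h(q)$, and let
$G=\hat G-L(q-\hat q)\in\partial h(q)$. With $t=\norm{q-\hat q}$, the descent
lemma and \eqref{eq:grad} give
\[
\tau\ge\ip{\nabla\psi(\hat q)-G}{q-\hat q}-\tfrac L2t^2
\ge\tfrac L2t^2-\sqrt{2L\delta}\,t .
\]
As $\delta\le\tau$, we obtain $Lt\le3\sqrt{2L\tau}$. Therefore
$\norm{G-\nabla\psi(q)}\le\sqrt{2L\delta}+2Lt\le7\sqrt{2L\tau}\le\omega$.

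In Step 2, Lemma~\ref{lem:box} supplies $\hat q$ directly, from the starting
point $y^{j-1}$. Since $\Ld/\lambda\le\chi^{1/3}$, we have
$N=\Ord(\chi^{1/9}\log^{4/3}\chi)$.

In Step 3, let $\varphi(a)$ be the optimal value when the weight $a$ is fixed.
This function is concave on $[0,\alpha]$, and $\varphi(0)=\psi(y)$. For $a>0$ the
variable $q$ ranges over the narrow box $[(1-a)y,(\frac32-a)y]$, and the
quadratic term has modulus at least $1/(\eta a)\ge\lambda$. Since
$\norm{y-z}\le4\rho$, the feasible point $q=y$ has value at least
$\psi^*-18\Delta$. So $\psi^*-18\Delta\le\varphi\le\psi^*$, and
Lemma~\ref{lem:box} with $\Gamma=18\Delta$ evaluates $\varphi(a)$ to an accuracy
$\tau'$.

Apply $k$ steps of ternary search to $\varphi$. By concavity each step lowers the
maximum over the retained interval by at most $2\tau'$. The maximizer over the
last interval is at distance at least $\alpha/2$ from one end of $[0,\alpha]$. By
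concavity again, the endpoint of the last interval on that side is worse by at
most $36(2/3)^k\Delta$. Solving the problems at both endpoints and keeping the
better result loses at most $3\tau'$ more. Hence $k=\Ord(\log\chi)$ and
$\tau'=\tau/(4k+6)$ give $\hat q$. The requirement $\delta\le\tau'/(96N)$ holds
for $\chi\ge\chi_0$.

An iteration thus calls Lemma~\ref{lem:box} $\Ord(\log\chi)$ times, with
$\Ord(N\log\chi)$ inner solves per call. Multiplying by
$M=\Ord(\chi^{1/3}\log^{3/2}\chi)$ gives the count. Each multiplier used lies in
$[0,2q]$ for a visited point $q$, and $\norm q\le R+2\rho$. \qed
\end{proof}

\subsection{Computational complexity in the primal last iterate}

\noindent The Inexact Dual Box Method (IDBM) runs phases with decreasing values
of $\Delta$ and $\mu$. Throughout, $\chi=\max\{\chi_0,\,1+2\Ld R^2/\epsilon\}$.

\vspace{5pt}
\noindent\textbf{Algorithm IDBM}

\noindent\begin{tabular}{p{0.97\textwidth}}\hline
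\vspace{1pt}
Let $x^0=0$, $\Delta_k=(5/6)^k\chi\epsilon/4$ and
$\mu_k=\max\{\Delta_k,\epsilon/2\}/R^2$. For $k\ge0$:\\
1. If $\Delta_k\le\epsilon/(100\chi)$, return the primal last iterate
$v=\tilde u(x^k)$.\\
2. Otherwise set $x^{k+1}=\textbf{PHASE}(x^k,\Delta_k,\mu_k)$.\\ \hline
\end{tabular}

\begin{theorem}\label{th:last}
Let Assumption~\ref{as} hold, and let $\epsilon>0$, $R\ge\max\{1,R_d\}$ and
$\delta=\epsilon\chi^{-4}$. Then:
\begin{enumerate}
\item[$(i)$] \textbf{IDBM} stops after $\Ord(\chi^{4/9}\log^6\chi)$ inner solves.
Its output satisfies $|f(v)-f^*|\le\epsilon$ and $\norm{[g(v)]_+}\le\epsilon/R$.
In particular, $v$ is $\epsilon$-optimal.
\item[$(ii)$] Suppose, as in \cite{NPN}, that minimizing
$\frac12\norm{u-w}^2+\ip x{g(u)}$ over $U$ counts as one projection. If each
inner solve uses Nesterov's method \cite{Nes} started at $v^0\in U$, the total
number of projections and evaluations of $\nabla f$ is
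\[
\Ord\left(\sqrt{\frac{L_f}{\sigma_f}}\;\chi^{4/9}\log^6\chi\;
\log\Big(2+\frac{L_fR_p^2\chi^4}\epsilon\Big)\right),
\]
where $R_p=\min\{\mathrm{diam}\,U,\ \norm{v^0-u(0)}+8Rc_g/\sigma_f\}$. If instead
$\nabla g$ is $L_g$-Lipschitz, the same bound holds for ordinary projections on
$U$, with $L_f+8RL_g$ in place of $L_f$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ Write $\psi_k$ for the function $\psi$ with $\mu=\mu_k$. Every executed
phase has $\chi\mu_k\ge\Ld+\mu_k$ and $\delta\le\Delta_k\chi^{-5/2}$. We claim
that $\psi_k^*-\psi_k(x^k)\le\Delta_k$. For $k=0$, the descent lemma and
$\ip{\nabla d(x^*)}{x^*}=0$ bound the gap by
$f^*-d(0)\le\Ld R^2/2\le\Delta_0$. A phase reduces the bound to
$\frac34\Delta_k$. Since $\norm{x^{\mu_{k+1}}}\le R$, the change of $\mu$ adds at
most $(\mu_k-\mu_{k+1})R^2/2\le\Delta_k/12$. This proves the claim. There are
$\Ord(\log\chi)$ phases, so Theorem~\ref{th:phase} gives the count.

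At termination write $x=x^k$, $\Delta=\Delta_k$, $\mu=\epsilon/(2R^2)$ and
$u^\mu=u(x^\mu)$. The optimality conditions for $x^\mu$ are
$\nabla\psi(x^\mu)=g(u^\mu)-\mu x^\mu\le0$ and
$\ip{\nabla\psi(x^\mu)}{x^\mu}=0$. So \eqref{eq:breg} gives
\[
-\ip{\nabla\psi(x^\mu)}x+\tfrac{\sigma_f}2\norm{u(x)-u^\mu}^2
+\tfrac\mu2\norm{x-x^\mu}^2\le\Delta,
\]
with three nonnegative terms. It follows that $\norm x\le2R$ and
$-\ip x{g(u^\mu)}\le\Delta$. With \eqref{eq:grad} it also follows that
\[
\norm{g(v)-g(u^\mu)}\le\sqrt{2\Ld\Delta}+\sqrt{2\Ld\delta}\le\epsilon/(5R).
\]
Hence $\norm{[g(v)]_+}\le\mu R+\epsilon/(5R)\le\epsilon/R$. From
$f^*\le\Lag(v,x^*)$ we get $f(v)-f^*\ge-R\norm{[g(v)]_+}\ge-\epsilon$. Finally,
\[
f(v)\le d(x)+\delta-\ip x{g(v)}\le f^*+\delta+\Delta+\tfrac25\epsilon
\le f^*+\epsilon .
\]

\noindent $(ii)$ In every phase $\rho\le\sqrt2R$, so all inner solves take place
at multipliers with $\norm x\le8R$. For these, $\norm{v^0-u(x)}\le R_p$.
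Nesterov's method for strongly convex composite problems reaches accuracy
$\delta$ in $\Ord(\sqrt{L_f/\sigma_f}\log(2+L_fR_p^2/\delta))$ steps \cite{Nes}.
If $\nabla g$ is $L_g$-Lipschitz, we apply it to $\Lag(\cdot,x)$, whose gradient
is $(L_f+8RL_g)$-Lipschitz. The result follows from $(i)$. \qed
\end{proof}

\noindent The last iterate certificate $\epsilon^{-1}\log\frac1\epsilon$ of
\cite{NPN} thus becomes $\epsilon^{-4/9}\log^7\frac1\epsilon$, which is also
below the order $\epsilon^{-1/2}$ known for averages. The inner accuracy is of
order $\epsilon^5$ instead of $\epsilon^3$, and this affects only a logarithm. As
in \cite{NPN}, operations on the multipliers are not counted. Here they are
convex problems with explicit data and the Gaussian averages of
Lemma~\ref{lem:sel}. That lemma tolerates an error $\rho/T$, so each average can
be replaced by the mean of $\Ord(T^2\log(2/\vartheta))$ sampled projections, with
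failure probability at most $\vartheta$.

\section{A matching lower complexity bound}

\noindent By a \emph{dual method} we mean a deterministic procedure that knows
the dimensions and the constants of the problem, and accesses the problem itself
only through inner solves. It may choose any multipliers in $\Rp$ and output any
point of $\mathbb{R}^n$. This covers \textbf{IDBM} and the schemes of \cite{NPN}.
The auxiliary symbols of Section 3 are reused below with new meanings.

\begin{theorem}\label{th:lower}
Let $0<\delta\le\epsilon$, $R\ge1$ and $K=m^4$ for an integer $m\ge2$. For every
dual method that makes at most $K/2$ inner solves, there is a problem satisfying
Assumption~\ref{as}, with $U$ compact, $L_f=\sigma_f$, $R_d\le R$ and
\[
\Ld R^2/\epsilon=\Ord\big(K^{9/4}\log^2K\,\log(K\epsilon/\delta)\big),
\]
and there are inner solutions of accuracy $\delta$, for which the output is not a
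point of $U$ with $f-f^*\le\epsilon$ and $\norm{[g]_+}\le\epsilon/R$.
\end{theorem}

\noindent In the construction, $K$ essential constraints vary slowly along a
chain of vertices and are hidden among decoys. An inner solve exposes at most two
decoys. A decoy has a large gradient only near one vertex, and this keeps the
Frobenius norm small.

\begin{proof}
We build a normalized problem with inner accuracy $\delta_0=\delta/(10\epsilon)$
and rescale it at the end.

\emph{The primal data.} Let $p=30K^5$ and $\Lambda=\lceil\log_2K\rceil$. To a
probability vector $\pi=(\pi_0,\dots,\pi_K)$ associate the coordinates
$u_0=\sqrt p\,\pi_0$ and $u_t=\sum_{r>t}\pi_r$ for $1\le t<K$. This map is affine
and injective. The set $U$ consists of all $w=(u,v)$ with such a $u$ and
$v\in[0,1]^K$. Put
\[
f(w)=\tfrac1{2K}\norm w^2+25K\pi_0 .
\]
A \emph{profile} $h:\{1,\dots,K\}\to[-10,1]$ defines the affine function
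\[
a_h(\pi)=-12\pi_0+\sum_{t\ge1}\pi_t\big(h(t)-(K-t)/K^3\big).
\]
For $0\le j<K/m$ let $b_j(t)=m^{-2}[m-|t-jm|]_+$ and $T_j=\{t\ge1:|t-jm|<m\}$.
\emph{Block} $j$ consists of $m$ \emph{essential} constraints with the single
profile $b_j$, and of one \emph{decoy} $(j,i)$ for each $i\in T_j$. This decoy
has the profiles
\[
h_l(t)=b_j(\min\{t,i\})-H_i\tau_l(t)-\gamma_l(1-\tau_l(t))\mathbf 1_{t>i},
\qquad l=0,\dots,\Lambda,
\]
where
\[
\tau_l(t)=[1-2^{-l}|t-i|]_+,\quad H_i=\frac{5((j+1)m-i)}m,\quad
\gamma_l=\frac{2-l/\Lambda}m .
\]
Since $1/m\le\gamma_l\le H_i\le10$, these profiles have two properties:
\begin{enumerate}
\item[(P1)] $h_l\le h_0$ for $t\le i$, and $h_0=b_j$ for $t<i$.
\item[(P2)] $h_l$ is nondecreasing and nonpositive for $t\ge i$.
\end{enumerate}
There are $K$ essential constraints and at most $2K$ decoys, and each block has
at most $3m$ members. The remaining constraints are \emph{idle} and have the
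single profile $0$. For each of the $p$ constraints, let $\bar g_k$ be the
maximum of $a_h$ over its profiles.

\emph{The answers.} Roles are assigned to the indices $1,\dots,p$ during the run.
Initially all indices are in a pool. On receiving the $s$-th multiplier $x$ we do
the following.
\begin{enumerate}
\item Remove from the pool every $k$ with $x_k>K\norm x_1/p$.
\item For each $j$ with $s=\min T_j$, open block $j$ by moving $m+|T_j|$ indices
into it from the pool.
\item For each $j$ with $s\in T_j$, give the label $(j,s)$ to an unlabeled index
of block $j$ with the largest $x_k$.
\end{enumerate}
After the last inner solve we continue with $x=0$ up to $s=K-1$. The unlabeled
indices of each block are then essential, and the indices outside the blocks are
idle. At most $p/2$ indices are ever removed in item 1, so the pool suffices.

Let $\mathcal F_s=\{\pi:\pi_t=0\text{ for }t>s\}$. By (P1), the restriction of
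$\bar g$ to $\mathcal F_s$ is determined after step $s$. If $\norm x_1\le p$, let
$\pi^s$ minimize $\bar\Lag(\pi)=f(u,0)+\ip x{\bar g(\pi)}$ on $\mathcal F_s$. We
answer with the point given by $\pi^s$, $v_s=\delta_0$ and $v_r=0$ for $r\ne s$.
If $\norm x_1>p$, we answer with the vertex $\pi^s_0=1$ and $v=0$. In both cases
we report the value of $f$ and the vector $\bar g(\pi^s)$.

We claim that for $\norm x_1\le p$ the point $\pi^s$ minimizes $\bar\Lag$ on the
whole simplex, for the final assignment of roles. Given $\pi$, obtain
$\pi'\in\mathcal F_s$ by moving all mass beyond $s$ to $s$. This does not
increase $f$. For a decoy $(j,i)$ with $i<s$, (P2) gives
$\bar g_k(\pi)-\bar g_k(\pi')\ge K^{-3}\sum_{t>s}\pi_t$. For any other index let
$h^k$ be its only profile, or $h_0$ if it is a decoy. Then
$\bar g_k\ge a_{h^k}$, with equality at $\pi'$ by (P1). So it suffices to show,
for each $t>s$, that
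\begin{equation}\label{eq:chain}
K^{-3}\norm x_1+\sum_kx_k\big(h^k(t)-h^k(s)\big)\ge0,
\end{equation}
where the sum omits the decoys with $i<s$.

Idle indices and blocks with $s\ge(j+1)m$ contribute zero. The indices of
unopened blocks are still in the pool, so they contribute at least
$-10\cdot3K\cdot K\norm x_1/p=-K^{-3}\norm x_1$. Now let $s\in T_j$. The profiles
$h^k$ of block $j$ are constant for $t\ge(j+1)m$, so for this block we may assume
$t\le(j+1)m$; note that $H_{(j+1)m}=0$. Let $X$ be the multiplier of the decoy
$(j,s)$. It is the largest multiplier of the block that occurs in the sum, and
this decoy contributes $X(H_s-2/m)$. The terms $b_j$ of the other members
contribute at least $-3X(t-s)/m$ in total. In addition, each decoy with $s<i<t$
contributes at least $-2X/m$, and the decoy with $i=t$ at least $-XH_t$. The
total for the block is at least $X(H_s-H_t-5(t-s)/m)=0$. This proves
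\eqref{eq:chain} and the claim.

\emph{The differentiable constraints.} Let $\varepsilon=\delta_0/(8\Lambda p)$.
For a decoy put $y_l=a_{h_l}(\pi)$ and
\[
\hat g_k=\varepsilon\log_2\Big(\sum_l8^l2^{y_l/\varepsilon}\Big/\sum_l8^l\Big).
\]
For the other indices put $\hat g_k=\bar g_k$. Then
$0\le\bar g_k-\hat g_k\le4\Lambda\varepsilon=\delta_0/(2p)$. The constraint
mapping of our problem is
\[
g(w)=\hat g(\pi)+\sum_sv_sc^s,\qquad
c^s=\frac{\bar g(\pi^s)-\hat g(\pi^s)}{\delta_0}\in\Big[0,\frac1{2p}\Big]^p,
\]
where $s$ runs over the inner solves. Its components are convex and smooth, and
it takes the reported values at the answers. At $\pi_0=1$, $v=0$ all its
components equal $-12$, so the Slater condition holds by continuity.

The answers have accuracy $\delta_0$. If $\norm x_1\le p$, the claim gives
$d(x)\ge\bar\Lag(\pi^s)-\delta_0/2$, while the answer has Lagrangian value
$\bar\Lag(\pi^s)+\delta_0^2/(2K)$. If $\norm x_1>p$, the answer is exact. Indeed,
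$g_k\ge-12+(1-\pi_0)$ on $U$, whereas $f$ lies below its value at the answer by
at most $(p/K+25K)(1-\pi_0)\le p(1-\pi_0)$.

\emph{The Jacobian.} In the coordinates $u$ we have
\[
\norm{\nabla a_h}^2\le\frac{169}p+\sum_{t<K}\big(h(t+1)-h(t)+K^{-3}\big)^2 .
\]
This is $\Ord(1/p)$ for $h=0$, $\Ord(1/p+m^{-3})$ for $h=b_j$, and
$\Ord(1/p+m^{-3}+2^{-l})$ for $h=h_l$. For a decoy, $\nabla\hat g_k$ is the
average of the $\nabla a_{h_l}$ with weights $q_l$ proportional to
$8^l2^{y_l/\varepsilon}$. The variables $v$ add at most $1$ to the squared
Frobenius norm. Hence, at any point of $U$,
\begin{equation}\label{eq:frob}
\norm{\nabla g}_F^2=\Ord\Big(1+\frac K{m^3}+\sum_{\text{decoys}}\sum_lq_l2^{-l}\Big).
\end{equation}
Call a level $l<\Lambda$ \emph{sharp} for a decoy if $y_{l+1}<y_l-\varepsilon$.
If $l$ is not sharp, then $q_{l+1}\ge4q_l$, that is,
$q_l2^{-l}\le\frac12q_{l+1}2^{-l-1}$. Summing over $l$ gives
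\[
\sum_lq_l2^{-l}\le2\cdot2^{-\Lambda}+2\sum_{l\text{ sharp}}2^{-l}.
\]
Fix $l$ and let $\varrho=2^{l+1}$. For the decoy $(j,i)$, the difference
$h_{l+1}-h_l$ vanishes for $t\le i-\varrho$, equals $1/(m\Lambda)$ for
$t\ge i+\varrho$, and is at least $-10$ in between. Put
$P(t)=\varepsilon+\sum_{r\ge\max\{t,1\}}\pi_r$. If $l$ is sharp, then
\[
10\big(P(i-\varrho)-P(i+\varrho)\big)
>\varepsilon+\frac{P(i+\varrho)-\varepsilon}{m\Lambda}
\ge\frac{P(i+\varrho)}{m\Lambda}.
\]
The function $P$ is nonincreasing with values in $[\varepsilon,2]$. So each
residue class modulo $2\varrho$ contains $\Ord(m\Lambda\log(1/\varepsilon))$ such
values of $i$. Each $i$ belongs to at most two sets $T_j$. Thus level $l$ is
sharp for $\Ord(2^lm\Lambda\log(1/\varepsilon))$ decoys. Since $K/m^3=m$ and
$2^\Lambda\ge K$, \eqref{eq:frob} shows that we may take
\[
c_g^2=\Ord\big(m\Lambda^2\log(1/\varepsilon)\big),
\]
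independently of the assignment of roles.

\emph{The solution.} Let $w^*$ be the point with $\pi_K=1$ and $v=0$. It is
feasible by (P2), and the essential constraints vanish there. Let $x^\circ$ equal
$2$ on the essential indices and $0$ elsewhere, so that
$\norm{x^\circ}=2\sqrt K$. As $m\sum_jb_j(t)=\min\{1,(K-t)/m\}\ge(K-t)/K$, we
have
\begin{align*}
\ip{x^\circ}{g(w)}&\ge-24K\pi_0+\sum_{t\ge1}\pi_t\frac{K-t}K,\\
f(w)-f(w^*)&\ge(25K-1)\pi_0-\sum_{t\ge1}\pi_t\frac{K-t}K
+\frac{\norm{w-w^*}^2}{2K}.
\end{align*}
Adding these gives $\Lag(w,x^\circ)\ge f(w^*)+\norm{w-w^*}^2/(2K)$ on $U$. So
$w^*$ and $x^\circ$ are primal and dual optimal. Moreover, any $w\in U$ with
\begin{equation}\label{eq:good}
f(w)-f^*\le\tfrac1{10},\qquad2\sqrt K\norm{[g(w)]_+}\le\tfrac1{10}
\end{equation}
satisfies $\norm{w-w^*}^2\le2K/5$.

All answers have $u_t=0$ for $t\ge\lfloor K/2\rfloor$. There are at least $K/2$
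such coordinates, and they equal $1$ at $w^*$. Reversing their signs gives a
second problem with the same constants and the same answers. Its solution is at
distance at least $\sqrt{2K}>2\sqrt{2K/5}$ from $w^*$. Hence, for at least one of
the two problems, the output is not a point of $U$ satisfying \eqref{eq:good}.

Finally, multiply $f$ by $10\epsilon$ and $g$ by $20\epsilon\sqrt K/R$. This
fixed scaling identifies dual methods for the normalized and the scaled problems.
The inner accuracy becomes $\delta$, the multiplier corresponding to $x^\circ$
has norm $R$, and \eqref{eq:good} becomes the criterion in the theorem. For the
scaled problem $\Ld R^2/\epsilon=40K^2c_g^2$, with $c_g$ as above. Since
$m=K^{1/4}$, the proof is complete. \qed
\end{proof}

\noindent For $\delta=\epsilon\chi^{-4}$, Theorems~\ref{th:last} and
\ref{th:lower} place the worst-case number of inner solves between
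$\Omega(\chi^{4/9}/\log^{4/3}\chi)$ and $\Ord(\chi^{4/9}\log^6\chi)$. The case
$R=1$ shows that $4/9$ is the optimal exponent of $1/\epsilon$ for
Definition~\ref{def}. The lower bound does not cover randomized methods, exact
inner solves, or methods that also evaluate $\nabla g$ or evaluate $g$ at other
points. We leave these cases open.

\begin{thebibliography}{99}
\bibitem{BKLLS} S. Bubeck, B. Klartag, Y.T. Lee, Y. Li, M. Sellke, Chasing nested
convex bodies nearly optimally, Proc. SODA, 2020.
\bibitem{KOS} I. Karmarkar, L. O'Carroll, A. Sidford, Solving zero-sum games with
fewer matrix-vector products, arXiv:2509.04426, 2025.
\bibitem{KF} D. Kim, J.A. Fessler, Fast dual proximal gradient algorithms with
rate $O(1/k^{1.5})$ for convex minimization, arXiv:1609.09441, 2016.
\bibitem{Lan} G. Lan, Bundle-level type methods uniformly optimal for smooth and
nonsmooth convex optimization, Math. Program. 149, 2015.
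\bibitem{Liu} Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang, Accelerated gradient
algorithms with adaptive subspace search for instance-faster optimization,
arXiv:2312.03218, 2023.
\bibitem{Log} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa,
O. Osmanov, D. Dvinskikh, The complexity of convex optimization with mismatched
geometry, arXiv:2609.32910, 2026.
\bibitem{MBGM} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an, M. Molina,
Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order
oracle optimization, arXiv:2609.21880, 2026.
\bibitem{MG} D. Mart\'inez-Rubio, C. Guzm\'an, Stable movement for nondual
Lipschitz convex optimization: efficiency and nearly optimal oracle rates,
arXiv:2609.20701, 2026.
\bibitem{MS} R.D.C. Monteiro, B.F. Svaiter, An accelerated hybrid proximal
extragradient method for convex optimization and its implications to
second-order methods, SIAM J. Optim. 23, 2013.
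\bibitem{NP} I. Necoara, A. Patrascu, Iteration complexity analysis of dual first
order methods for conic convex programming, arXiv:1409.1462, 2014.
\bibitem{NPN} I. Necoara, A. Patrascu, A. Nedi\'c, Complexity certifications of
first order inexact Lagrangian methods for general convex programming,
arXiv:1506.05328, 2015.
\bibitem{NY} A. Nemirovski, D. Yudin, Problem Complexity and Method Efficiency in
Optimization, Wiley, 1983.
\bibitem{Nes} Yu. Nesterov, Gradient methods for minimizing composite functions,
Math. Program. 140, 2013.
\bibitem{OX} Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for
convex-concave bilinear saddle-point problems, Math. Program. 185, 2021.
\bibitem{SGW} A. Sujanani, S. Ghadimi, H. Wolkowicz, Optimal nonergodic
primal-dual complexity of efficient inexact parameter-free augmented Lagrangian
methods, arXiv:2608.03170, 2026.
\bibitem{Xu} Y. Xu, First-order methods for problems with $O(1)$ functional
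constraints can have almost the same convergence rate as for unconstrained
problems, arXiv:2010.02282, 2020.
\bibitem{ZL} Z. Zhang, G. Lan, Solving convex smooth function constrained
optimization is almost as easy as unconstrained optimization, arXiv:2210.05807,
2022.
\end{thebibliography}

\end{document}
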